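# A Law of Large Numbers for the Discretization of Integral Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Tikhonov regularization of an integral equation whose kernel is sampled at independent random nodes. We assume only that the operator and its adjoint are bounded integral operators on $L^2$. For a fixed regularization parameter we find the asymptotic form of the discrete solution, and a necessary and sufficient condition for the discretization error to vanish. The condition always holds when the numbers of equations and unknowns are comparable. Without the assumption on the adjoint, no algorithm based on point values of the kernel converges for all compact Carleman operators.

## 1. Introduction

This paper asks which integral equations can be regularized after replacing the integral with an average over random nodes.

Let $(X,\nu)$ and $(T,\mu)$ be probability spaces, and consider the equation

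$$(Af)(x)=\int_T K(x,t)f(t)\,d\mu(t)=g(x). \tag{1}$$

Draw independent nodes $x_1,\dots,x_n$ from $\nu$ and $t_1,\dots,t_m$ from $\mu$. The discrete problem is

$$(Bu)_i=\frac1m\sum_{j=1}^m K(x_i,t_j)u_j=g(x_i),\qquad i=1,\dots,n, \tag{2}$$

and its regularized solution minimizes

$$\frac1n\sum_{i=1}^n\big((Bu)_i-g(x_i)\big)^2+\frac\lambda m\sum_{j=1}^m u_j^2 . \tag{3}$$

This is the Nyström method with Monte Carlo quadrature. In learning theory it is ridge regression with random features.

Caponnetto et al. (2004) analyze discretization as a perturbation of $A^*A$ and $A^*g$ that is small in norm. They apply this idea to Hilbert-Schmidt operators, which they treat as Carleman operators, meaning that $K(x,\cdot)$ is square integrable for almost every $x$. Their appendix ends by noting that there are integral operators outside the Carleman class.

Many classical inverse problems cannot be handled by perturbation in norm. The Laplace transform and convolutions on the line are not compact. Abel's kernel $(x-t)_+^{-a}$ with $\frac12<a<1$ is compact but not Carleman. For this kernel and $n=m$, the closest pair of nodes forces $\|B\|$ to grow at least like $n^{2a-1}$.

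We show that such growth does no harm. Our only assumption is the following.

**(H)** *The kernel $K:X\times T\to\mathbb R$ is measurable. For all $f\in L^2(\mu)$ and $v\in L^2(\nu)$, the integrals $\int K(x,t)f(t)\,d\mu(t)$ and $\int K(x,t)v(x)\,d\nu(x)$ converge absolutely almost everywhere. The first defines a bounded operator $A:L^2(\mu)\to L^2(\nu)$.*

Thus $A$ and $A^*$ are both integral operators in the sense of Halmos and Sunder (1978). Such operators are called bi-integral (see, for example, Novitskii, 2015). They include every bounded integral operator whose kernel is nonnegative or symmetric. Under (H) we prove the following.

1. For fixed $\lambda$ and arbitrary $n,m\to\infty$, the minimizer of (3) is described by a continuous Tikhonov problem with two explicit weights (Theorem 4). The discretization error vanishes for all data if and only if a tail condition on $K$ holds (Corollary 5).
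2. The tail condition holds for every kernel exactly when $n$ and $m$ are comparable. For a given kernel, $m$ may grow arbitrarily faster than $n$ exactly when the kernel is Carleman (Corollary 6).
3. If one sample of nodes serves for both variables, convergence is almost sure (Theorem 11). For symmetric kernels this gives a law of large numbers for bounded continuous functions of the operator (Corollary 12).
4. For kernels whose rows and columns have tails of exact order $s^{-p}$, with $1<p<2$, we find the mean square error up to constants, uniformly in $g$ and in a stated range of $\lambda,n,m$ (Theorem 10).

We also show that the assumption on the adjoint cannot be removed by changing the algorithm (Theorem 9). Principal value integrals and the Fourier transform do not satisfy (H) and are not covered.

Section 2 contains the general theory. Section 3 treats weakly singular kernels and the case of a single sample. The Appendix proves the facts on integral operators that we use.

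## 2. Main results

We begin with the notation. The spaces $L^2(\mu)$ and $L^2(\nu)$ are real and separable, $g\in L^2(\nu)$, and (H) is assumed except in Theorem 9. Limits are taken along any sequence of pairs $(n,m)$ with $\min\{n,m\}\to\infty$.

We give $\mathbb R^m$ the scalar product $\langle u,u'\rangle_m=\frac1m\sum_j u_ju'_j$, and likewise $\mathbb R^n$. A function that appears in a discrete expression is evaluated at the nodes, so that $\mathbb E\|f\|_m^2=\|f\|^2$. With $c_j=(K(x_i,t_j))_{i\le n}$ we have $(B^*v)_j=\langle c_j,v\rangle_n$.

For a kernel $R$ and a measurable set $E\subset T$, let

$$[R]_E=\Big\|\int_E|R(\cdot,t)|\,d\mu(t)\Big\|_{L^2(\nu)} .$$

We call $E$ *admissible* if $[K]_E<\infty$. By Lemma 13 there are admissible sets of measure arbitrarily close to one. For each of them and each $\epsilon>0$ we can write

$$K=K_0+R,\qquad K_0(x,t)=\sum_k a_k(x)b_k(t),\qquad [R]_E\le\epsilon, \tag{4}$$

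where the sum is finite and $a_k,b_k$ are bounded. We denote by $A_0$ the operator with kernel $K_0$. The same lemma shows that $A^*$ has the transposed kernel, so the two variables can be exchanged in every argument.

We shall use the Efron-Stein inequality (Boucheron et al., 2013, Theorem 3.1, applied to each coordinate). Let $Z$ and $Z_i$ be square integrable functions of independent variables, with values in a separable Hilbert space. If $Z_i$ does not depend on the $i$-th variable, then $\mathbb E\|Z-\mathbb EZ\|^2\le\sum_i\mathbb E\|Z-Z_i\|^2$.

The exact and discrete regularized solutions, and their residuals, are

$$f_0^\lambda=(A^*A+\lambda)^{-1}A^*g,\qquad r_0^\lambda=g-Af_0^\lambda,$$

$$f_{\mathbf z}^\lambda=(B^*B+\lambda)^{-1}B^*g,\qquad r_{\mathbf z}^\lambda=g-Bf_{\mathbf z}^\lambda,$$

where $\mathbf z$ stands for the nodes. The *discretization error* is

$$\mathcal E=\lambda\|f_{\mathbf z}^\lambda-f_0^\lambda\|_m^2+\|r_{\mathbf z}^\lambda-r_0^\lambda\|_n^2 .$$

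We call the discretization *convergent* if $\mathbb E\mathcal E\to0$ for all $g$ and all $\lambda>0$. Replacing $K$ by $K/\sqrt\lambda$ and $f$ by $\sqrt\lambda f$ reduces any fixed $\lambda$ to $\lambda=1$.

The first proposition expresses the error through distances from graphs.

**Proposition 1** *For $f\in L^2(\mu)$ let*

$$\Delta(f)=\min_{u\in\mathbb R^m}\Big(\|u-f\|_m^2+\frac1\lambda\|Bu-Af\|_n^2\Big)=\big\|(BB^*+\lambda)^{-1/2}(Bf-Af)\big\|_n^2, \tag{5}$$

*and define $\Delta_*$ in the same way from $A^*$ and $B^*$. Then*

$$\mathcal E=\lambda\Delta(f_0^\lambda)+\Delta_*(r_0^\lambda).$$

**Proof** The second equality in (5) is the usual formula for the minimum of a Tikhonov functional. Take $\lambda=1$, write $f=f_0^1$ and $r=r_0^1$, and let $P$ be the orthogonal projection onto the graph of $B$. Then $(f_{\mathbf z}^1,Bf_{\mathbf z}^1)=P(0,g)$. Since $f=A^*r$, we have $(0,g)=(f,Af)+(-A^*r,r)$, and therefore

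$$P(0,g)-(f,Af)=-(I-P)(f,Af)+P(-A^*r,r).$$

The two terms are orthogonal, and the first has squared norm $\Delta(f)$. The orthogonal complement of the graph consists of the pairs $(-B^*v,v)$, so the second has squared norm $\Delta_*(r)$. ■

**Definition 2** *Let*

$$d(t)=\frac1{nm}\sum_{i=1}^nK(x_i,t)^2,\qquad d_*(x)=\frac1{nm}\sum_{j=1}^mK(x,t_j)^2,$$

$$\beta(t)=\mathbb E\,\frac{\lambda}{\lambda+d(t)},\qquad \alpha(x)=\mathbb E\,\frac{\lambda}{\lambda+d_*(x)} .$$

*The* effective solution $f_e^\lambda$ *is the minimizer of*

$$\int_X\alpha\,(Af-g)^2\,d\nu+\lambda\int_T\frac{f^2}{\beta}\,d\mu .$$

*Equivalently $f_e^\lambda=\beta\varphi$, where*

$$\lambda\varphi=A^*(\alpha\psi),\qquad \psi=g-A(\beta\varphi). \tag{6}$$

The weights are deterministic and depend on $n,m,\lambda$. The numbers $d(t_j)$ and $d_*(x_i)$ are the diagonal entries of $B^*B$ and $BB^*$. We need two facts about them.

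**Lemma 3** *Let $\lambda=1$. The following quantities tend to zero in mean:*

1. $\displaystyle \big((I+B^*B)^{-1}\big)_{11}-\frac1{1+d(t_1)}$;
2. $\displaystyle \frac1m\sum_{j}\frac{\phi(t_j)}{1+d(t_j)}-\int\beta\phi\,d\mu$, *for every* $\phi\in L^1(\mu)$.

**Proof** Let $G=B^*B$ and let $D$ be its diagonal part. The first quantity is nonnegative by the Cauchy-Schwarz inequality. By exchangeability its mean is

$$\frac1m\,\mathbb E\big[\operatorname{tr}(I+G)^{-1}-\operatorname{tr}(I+D)^{-1}\big]. \tag{7}$$

Fix an admissible set $E$ and a decomposition (4). Replace by zero the columns with $t_j\notin E$, and call the new matrices $G',D'$. The first trace equals $m-n+\operatorname{tr}(I+BB^*)^{-1}$, so it does not decrease. The second increases by at most the number of replaced columns. By the resolvent identity, (7) is therefore at most

$$\mu(T\setminus E)+\frac1m\,\mathbb E\|G'-D'\|_1,$$

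where $\|\cdot\|_1$ is the trace norm.

Let $G_0,D_0$ be the matrices built from $K_0(x,t)1_E(t)$. Then $\|G_0-D_0\|_1\le2\operatorname{tr}G_0\le2\sup K_0^2$. The matrix $(G'-D')-(G_0-D_0)$ has zero diagonal. For $j\ne k$ its entry is

$$\frac{1_E(t_j)1_E(t_k)}{nm}\sum_i\big(R(x_i,t_j)K(x_i,t_k)+K_0(x_i,t_j)R(x_i,t_k)\big).$$

Since $t_j$ and $t_k$ are independent, the mean modulus of this entry is at most $[R]_E([K]_E+[K_0]_E)/m$. The trace norm of a matrix is at most the sum of the moduli of its entries. Hence the upper limit of (7) is at most $\mu(T\setminus E)+\epsilon(2[K]_E+\epsilon)$. Let $\epsilon\to0$ and then $\mu(E)\to1$.

For the second claim we may assume, by linearity and density, that $|\phi|\le1_E$ with $E$ admissible. Given the $x_i$, the terms of the average are independent and bounded by one. The average thus has conditional variance at most $1/m$, and conditional mean $Z=\int\phi/(1+d)\,d\mu$. Omitting the $i$-th term of $d$ changes $Z$ by at most

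$$\int_E\min\Big\{1,\frac{K(x_i,t)^2}{nm}\Big\}d\mu(t)\le\frac1{\sqrt{nm}}\int_E|K(x_i,t)|\,d\mu(t).$$

The Efron-Stein inequality gives $\operatorname{Var}Z\le[K]_E^2/m$. Finally $\mathbb EZ=\int\beta\phi\,d\mu$. ■

We can now state the main theorem. It requires no relation between $n$ and $m$.

**Theorem 4** *Assume* (H), *and fix $g\in L^2(\nu)$ and $\lambda>0$. As $n,m\to\infty$ the following hold.*

1. *In mean,*
$$\frac1m\sum_j\Big|(f_{\mathbf z}^\lambda)_j-\frac{\lambda\,\varphi(t_j)}{\lambda+d(t_j)}\Big|+\frac1n\sum_i\Big|(r_{\mathbf z}^\lambda)_i-\frac{\lambda\,\psi(x_i)}{\lambda+d_*(x_i)}\Big|\longrightarrow0 .$$
2. *If $x$ has law $\nu$ and is independent of the nodes, then in probability*
$$\frac1m\sum_jK(x,t_j)(f_{\mathbf z}^\lambda)_j-(Af_e^\lambda)(x)\longrightarrow0 .$$
3. *In mean, $\mathcal E-\mathcal E_e\to0$, where*
$$\mathcal E_e=\lambda\int\big[\beta(\varphi-f_0^\lambda)^2+(1-\beta)(f_0^\lambda)^2\big]d\mu+\int\big[\alpha(\psi-r_0^\lambda)^2+(1-\alpha)(r_0^\lambda)^2\big]d\nu .$$

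*If $\alpha$ and $\beta$ converge weakly in $L^2$, they may be replaced by their limits in (6), in $f_e^\lambda=\beta\varphi$ and in $\mathcal E_e$.*

**Proof** Take $\lambda=1$. Every sequence of weights has a weakly convergent subsequence, so it is enough to treat the case in which they converge weakly. We write $\alpha_N,\beta_N$ for the weights at $N=(n,m)$, and $\alpha,\beta$ for their limits. Since the weights lie in $[0,1]$, they converge against all integrable functions.

On $L^2(\mu)\oplus L^2(\nu)$ define the skew-adjoint operator $S(f,v)=(-A^*v,Af)$. Define $S_{\mathbf z}$ in the same way from $B$, and write $\langle\cdot,\cdot\rangle_{\mathbf z}$ for the scalar product of $\mathbb R^m\oplus\mathbb R^n$. For a datum $h=(w,g)$ let $\xi_0=(I+S)^{-1}h$ and $\xi=(u,v)=(I+S_{\mathbf z})^{-1}h$. Thus

$$u=w+B^*v,\qquad v=g-Bu . \tag{8}$$

The theorem concerns $w=0$. Allowing any $w\in L^2(\mu)$ makes (8) invariant under exchanging the two variables and changing the sign of $K$. By skew-adjointness $\|\xi\|_{\mathbf z}^2=\langle\xi,h\rangle_{\mathbf z}$. Hence $\mathbb E\|\xi\|_{\mathbf z}^2\le H^2$, where $H=\|h\|$.

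Let $W$ be multiplication by $(\beta,\alpha)$. The operators $I\pm SW$ are invertible, because $I\pm W^{1/2}SW^{1/2}$ are. Put

$$\chi=(\varphi,\psi)=(I+SW)^{-1}h,\qquad \bar\xi=(\bar u,\bar v)=W\chi .$$

For $w=0$, $\chi$ is the unique solution of (6). Skew-adjointness gives

$$\langle W\chi,\chi\rangle=\langle\bar\xi,h\rangle,\qquad \|\bar\xi\|\le H,\qquad \langle\bar\xi,(I-SW)\zeta\rangle=\langle Wh,\zeta\rangle\quad\text{for all }\zeta. \tag{9}$$

*Step 1: removing one column.* Let $v'$ be the second component of the solution of (8) when $c_1$ is replaced by zero. It does not depend on $t_1$, and $\mathbb E\|v'\|_n^2\le H^2$. Set

$$C=\frac1m\sum_{j\ge2}\langle\cdot,c_j\rangle_nc_j,\qquad s=\frac1m\langle(I+C)^{-1}c_1,c_1\rangle_n,\qquad \eta=w(t_1)+\langle c_1,v'\rangle_n .$$

Eliminating $u_2,\dots,u_m$ from (8) gives $v=v'-\frac{u_1}m(I+C)^{-1}c_1$. Therefore

$$u_1=\frac\eta{1+s},\qquad \|v-v'\|_n^2\le\frac{su_1^2}m\le\frac{\eta^2}{4m}. \tag{10}$$

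By the Sherman-Morrison formula, $(1+s)^{-1}=((I+B^*B)^{-1})_{11}$.

For any kernel $R$ and any set $E$, integrating first in $t_1$ gives

$$\mathbb E\big[1_E(t_1)\,|\langle R(\cdot,t_1),v'\rangle_n|\big]\le H[R]_E . \tag{11}$$

Taking $R=K$ and admissible sets of measure close to one shows that $\eta$ is bounded in probability. By (10) and Lemma 3, both $\|v-v'\|_n$ and $u_1-\eta/(1+d(t_1))$ tend to zero in probability.

Now fix an admissible $E$ and a decomposition (4), and put

$$q(t)=w(t)+\sum_k\langle v,a_k\rangle_n\,b_k(t).$$

The variable $|u_1-q(t_1)/(1+d(t_1))|$ is at most $|\langle R(\cdot,t_1),v'\rangle_n|$ plus a term that tends to zero in probability. It is also bounded in $L^2$, hence uniformly integrable. From (11) and exchangeability we obtain

$$\limsup\ \mathbb E\,\frac1m\sum_j1_E(t_j)\Big|u_j-\frac{q(t_j)}{1+d(t_j)}\Big|\le H\epsilon . \tag{12}$$

*Step 2: the weak limit.* Let $|\phi|\le1_E$. Apply Lemma 3 to $w\phi$ and to each $b_k\phi$. Since the coefficients $\langle v,a_k\rangle_n$ are bounded in $L^2$, we find that

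$$\frac1m\sum_j\frac{q(t_j)\phi(t_j)}{1+d(t_j)}-\langle\beta w,\phi\rangle-\langle v,A_0(\beta\phi)\rangle_n\longrightarrow0$$

in mean. Moreover $\|(A-A_0)(\beta\phi)\|\le\epsilon$. Combining these facts with (12) and letting $\epsilon\to0$ gives

$$\langle u,\phi\rangle_m-\langle v,A(\beta\phi)\rangle_n\longrightarrow\langle\beta w,\phi\rangle\quad\text{in mean}.$$

The mean modulus of each term is at most a constant times $\|\phi\|$, so this extends to all $\phi\in L^2(\mu)$. Together with the relation obtained by exchanging the variables, it says that

$$\langle\xi,(I-SW)\zeta\rangle_{\mathbf z}\longrightarrow\langle Wh,\zeta\rangle\quad\text{in mean, for all }\zeta .$$

Since $I-SW$ is onto, comparison with (9) yields

$$\langle\xi,\zeta\rangle_{\mathbf z}\longrightarrow\langle\bar\xi,\zeta\rangle\quad\text{in mean, for all }\zeta . \tag{13}$$

*Step 3: the three claims with the limit weights.* By (13), $\langle v,a_k\rangle_n\to\langle\bar v,a_k\rangle$ in mean. Moreover

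$$\|(A-A_0)^*\bar v\|_{L^1(E)}\le\epsilon\|\bar v\| . \tag{14}$$

So in (12) we may replace $q$ by $\varphi=w+A^*\bar v$, at the cost of another $H\epsilon$. The nodes outside $E$ contribute at most $\mu(T\setminus E)^{1/2}(H+\|\varphi\|)$. This proves the first half of claim 1, and the second follows by symmetry.

We also have $\mathbb E\int_E|\langle R(\cdot,t),v\rangle_n|\,d\mu(t)\le H\epsilon$. With (13) and (14) this gives

$$\mathbb E\int_E\big|\langle K(\cdot,t),v\rangle_n-(A^*\bar v)(t)\big|\,d\mu(t)\longrightarrow0$$

for every admissible $E$. Exchanging the variables gives claim 2.

Finally, expanding the squares and using $\|\xi\|_{\mathbf z}^2=\langle\xi,h\rangle_{\mathbf z}$ and (9),

$$\mathcal E=\langle\xi,h-2\xi_0\rangle_{\mathbf z}+\|\xi_0\|_{\mathbf z}^2,\qquad \mathcal E_e=\langle\bar\xi,h-2\xi_0\rangle+\|\xi_0\|^2 . \tag{15}$$

Claim 3 follows from (13) and the law of large numbers.

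*Step 4: the original weights.* Define $W_N,\varphi_N,\psi_N,\bar\xi_N$ from $\alpha_N,\beta_N$ in the same way. If $|\phi|\le1_E$ with $E$ admissible, then $A(\beta_N\phi)\to A(\beta\phi)$ almost everywhere. These functions are dominated by $\int_E|K(\cdot,t)|\,d\mu(t)\in L^2(\nu)$, so they converge in norm. By density and symmetry, $SW_N\to SW$ strongly.

The relations (9) for $W_N$ now show that $\bar\xi_N\to\bar\xi$ weakly. Since $A_0$ has finite rank, (14) gives $\varphi_N\to\varphi$ in $L^1(E)$ for every admissible $E$. The functions $\varphi_N$ are bounded in $L^2$, so they converge in $L^1(\mu)$. Likewise $\psi_N\to\psi$ in $L^1(\nu)$. Since $Af_e^\lambda=g-\psi$, these facts and (15) transfer the three claims to the original weights. ■

To our knowledge, the closest earlier result is that of Koltchinskii and Giné (2000). For a compact symmetric integral operator, they proved that the spectrum of the sampled matrix, with its diagonal deleted, converges almost surely in $\ell_2$ if and only if the operator is Hilbert-Schmidt. Rosasco et al. (2010) gave error bounds for bounded reproducing kernels. The analyses of random features by Rahimi and Recht (2007), Bach (2017) and Rudi and Rosasco (2017) also stay in the Hilbert-Schmidt class.

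The deterministic theory of the Nyström method rests on collective compactness (Anselone, 1971; Atkinson, 1997). Heinrich (2006) obtained optimal Monte Carlo rates for applying a weakly singular operator. Borgs et al. (2019) showed that a sampled integrable kernel converges in $L^1$ after relabelling, which by itself does not control an inverse.

The removal of one column in (10) is standard for random matrices, including heavy-tailed ones (Ben Arous and Guionnet, 2008), and for ridge regression (Mourtada and Rosasco, 2022). It is known in high-dimensional and Gaussian models that sampling can act as additional regularization (El Karoui, 2010; Jacot et al., 2020). The new point here is that (H) alone suffices to close the equations, through Lemma 3 and inequality (11).

Theorem 4 identifies the noise level of the discretization. Put $\tau=\sqrt{\lambda nm}$ and

$$\omega(t)=\min\Big\{1,\ n\int\min\{1,K(x,t)^2/\tau^2\}\,d\nu(x)\Big\},$$

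$$\omega_*(x)=\min\Big\{1,\ m\int\min\{1,K(x,t)^2/\tau^2\}\,d\mu(t)\Big\}.$$

**Corollary 5** *Fix $g$ and $\lambda$, and let $\delta^2=\lambda\int\omega\,(f_0^\lambda)^2d\mu+\int\omega_*(r_0^\lambda)^2d\nu$. Then*

$$\frac{\delta^2}8-o(1)\le\mathbb E\mathcal E\le\Big(1+\frac{\|A\|^2}\lambda\Big)\delta^2+o(1).$$

*The discretization is convergent if and only if, for one and hence every $\lambda>0$,*

$$\int\omega\,d\mu+\int\omega_*\,d\nu\longrightarrow0 . \tag{16}$$

**Proof** Take $\lambda=1$ and use the notation of the previous proof, with $W$ formed from the weights at $(n,m)$. Let $Q=\langle(I-W)\xi_0,\xi_0\rangle$ and $e=\chi-\xi_0$, so that $\mathcal E_e=\langle We,e\rangle+Q$. We have $e+SWe=S(I-W)\xi_0$. Taking the scalar product with $We$ gives $\langle We,e\rangle\le\|A\|^2Q$. Hence $Q\le\mathcal E_e\le(1+\|A\|^2)Q$.

For $z\ge0$ we have $\frac12(1-e^{-z})\le z/(1+z)\le\min\{1,z\}$ and $1-e^{-z}\ge\frac12\min\{1,z\}$. Since $d(t)$ is a sum of independent terms,

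$$\frac\omega8\le\frac{1-e^{-\omega/2}}2\le1-\beta\le\omega .$$

The same holds for $\alpha$ and $\omega_*$. This proves the two bounds and the sufficiency of (16). Changing $\lambda$ changes $\omega$ and $\omega_*$ by bounded factors.

Conversely, suppose that the discretization is convergent. As $g$ varies, $r_0^1$ ranges over $L^2(\nu)$, and $f_0^1=A^*r_0^1$. Taking $r_0^1=1$ gives $\int\omega_*\,d\nu\to0$. If $\bar\omega$ is a weak limit point of $\omega$, then every function $A^*r$ vanishes on $\{\bar\omega>0\}$. Thus $K=0$ almost everywhere on $X\times\{\bar\omega>0\}$. Then $\omega=0$ on $\{\bar\omega>0\}$ for all $n,m$, so this set is null. ■

Condition (16) has the form of the tail condition in the Kolmogorov-Feller weak law of large numbers (Feller, 1971).

**Corollary 6**

1. *If $n/m$ and $m/n$ stay bounded, the discretization is convergent for every kernel satisfying* (H).
2. *If one of the two ratios is unbounded, it is not convergent for some nonnegative integrable convolution kernel on the circle.*
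3. *For a kernel satisfying* (H), *it is convergent along all sequences with $n=O(m)$ if and only if $K(x,\cdot)\in L^2(\mu)$ for almost every $x$.*

**Proof** Take $\lambda=1$. We have

$$\omega(t)\le\sqrt{n/m}\int\min\{\tau,K(x,t)^2/\tau\}\,d\nu(x).$$

The integrand tends to zero and is at most $|K(x,t)|$, which is $\nu$-integrable for almost every $t$ by (H). So $\omega\to0$ almost everywhere whenever $n=O(m)$. By symmetry this proves the first claim.

For the second, suppose that $m_k\ge4^kn_k$ along a subsequence. Let $K(x,t)=\kappa(x-t)$, where $\kappa=\sum_k\sqrt{n_km_k}\,1_{(0,1/m_k)}$. Then $\kappa$ is integrable, and $\omega_*=1$ along the subsequence. The other case is symmetric.

For the third, note that $m\int\min\{1,K^2/\tau^2\}\,d\mu=\int\min\{m,K^2/n\}\,d\mu$. This increases to $\|K(x,\cdot)\|^2/n$ as $m\to\infty$. So $\omega_*\to0$ almost everywhere for a Carleman kernel. If instead $\|K(x,\cdot)\|=\infty$ on a set of positive measure, we can choose $m=m(n)\ge n$ so large that $\omega_*=1$ on half of that set. ■

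The generalized solution $A^\dagger g$ can now be recovered.

**Corollary 7** *Suppose that the discretization is convergent along $(n_k,m_k)$ and that $g\in\operatorname{dom}A^\dagger$. There is a positive sequence $\lambda_k^0\to0$, depending on the problem, such that*

$$\mathbb E\|f_{\mathbf z}^{\lambda_k}-A^\dagger g\|_{m_k}^2\longrightarrow0$$

*for every deterministic sequence $\lambda_k\to0$ with $\lambda_k\ge\lambda_k^0$.*

**Proof** The derivative in $\lambda$ of a Tikhonov solution has norm at most $\lambda^{-3/2}/2$ times the norm of the datum. So the functions $\lambda\mapsto(\mathbb E\|f_{\mathbf z}^\lambda-f_0^\lambda\|_m^2)^{1/2}$ are equicontinuous on every interval $[\epsilon,1]$, and they tend to zero uniformly there. A diagonal argument gives uniform convergence on $[\lambda_k^0,1]$ for some $\lambda_k^0\to0$. It remains to recall that $f_0^\lambda\to A^\dagger g$ as $\lambda\to0$. ■

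**Remark 8** *Noisy data are included. Suppose that the pairs $(x_i,y_i)$ have law $\rho$, with $\mathbb Ey^2<\infty$ and regression function $g$. Replace $(X,\nu)$ by $(X\times\mathbb R,\rho)$ and take the coordinate $y$ as datum. This preserves* (H) *and leaves $f_0^\lambda$ unchanged.*

*Equations on $\sigma$-finite measure spaces are also included. Draw the nodes from positive densities $p(x)$ and $q(t)$, and use the kernel $K/\sqrt{pq}$ with datum $g/\sqrt p$. The new problem is unitarily equivalent to the old one, and* (H) *is preserved. This covers the Laplace transform and all convolutions with integrable functions on $\mathbb R^d$.*

We now show that the assumption on $A^*$ is needed. Let $X=T=[0,1]$ with Lebesgue measure, and fix $\lambda>0$. For a measurable function $M:[0,1]\to[0,\infty)$, let $\mathcal C_M$ be the class of Carleman kernels that induce a compact operator and satisfy $\int|K(x,t)|\,dt\le M(x)$ for all $x$.

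A *sampling algorithm* is a sequence of randomized procedures. Each procedure knows $g$, reads $K$ at finitely many adaptively chosen points, and returns a number.

**Theorem 9** *There is a sampling algorithm whose output converges in probability to $\int f_0^\lambda\,dt$, for all $K\in\mathcal C_M$ and all $g\in L^2$, if and only if $M\in L^2$.*

**Proof** If $M\in L^2$, then $\iint|K(x,t)v(x)|\,dx\,dt\le\|M\|\|v\|$. So (H) holds, and Corollary 6 provides an algorithm.

Let $M\notin L^2$, and suppose that such an algorithm exists. Choose disjoint sets $X_0,X_1,\dots$ such that $M$ is bounded on each of them and $\int_{X_k}M^2\ge4$. The functions $a_k=M1_{X_k}/\|M1_{X_k}\|$ are orthonormal and satisfy $a_k\le M/2$. We take $g=a_0$.

We first build kernels of small norm that equal $a_k(x)$ at most points. Fix integers $b,J\ge1$ and a word $\sigma\in\{0,1\}^b$. Let $\theta_j(t)=2^b$ if the $j$-th block of $b$ binary digits of $t$ equals $\sigma$, and $\theta_j(t)=0$ otherwise. The functions $1-\theta_j$ are orthogonal, have mean zero, and have squared norm $2^b-1$.

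Split $X_k$ into $J$ pieces on which $a_k^2$ has equal integrals. Put $Q(x,t)=a_k(x)(1-\theta_j(t))$ for $x$ in the $j$-th piece, and $Q=0$ for $x\notin X_k$. Then $\int|Q(x,t)|\,dt\le M(x)$. The operator of $Q$ has finite rank, annihilates the constants, and has norm at most $(2^b/J)^{1/2}$. At any given point, $Q(x,t)\ne a_k(x)$ for at most one word $\sigma$.

Start from $K_0(x,t)=a_0(x)$ and $k_1=1$. At stage $l\ge1$ we have an index $k_l$ and a kernel $K_{l-1}=K_0+Q_1+\dots+Q_{l-1}$, which vanishes on $X_k\times T$ for $k\ge k_l$. Consider

$$K_l'(x,t)=K_{l-1}(x,t)+a_{k_l}(x).$$

This kernel belongs to $\mathcal C_M$. Its operator satisfies $A^*g=1$ and $A^*A1=2$, so its regularized solution is the constant $1/(2+\lambda)$. Choose a procedure of index at least $l$ whose output on $K_l'$ is within $1/l$ of this value with probability at least $1-1/l$. Let $\Pi$ be the random finite set of points that it reads.

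Choose $k_{l+1}>k_l$ so that $\Pi$ meets $\bigcup_{k\ge k_{l+1}}X_k\times T$ with probability at most $1/l$. Choose $b$ so that $\mathbb E\min\{1,2^{-b}|\Pi|\}\le1/l$, and put $J=4^l2^b$. By averaging over $\sigma$ we find a kernel $Q_l$ on $X_{k_l}\times T$, of the above form, that differs from $a_{k_l}$ somewhere on $\Pi$ with probability at most $1/l$. This completes stage $l$.

The operator of $Q_l$ has norm at most $2^{-l}$, so $K=K_0+\sum_lQ_l$ belongs to $\mathcal C_M$. Its operator satisfies $A^*g=1$ and $A^*A1=1$, so its regularized solution is $1/(1+\lambda)$. With probability at least $1-2/l$, the procedure chosen at stage $l$ reads the same values from $K$ as from $K_l'$. Its output on $K$ therefore tends in probability to $1/(2+\lambda)$, a contradiction. ■

## 3. Discretization in two special settings

We sharpen the general theory in two cases. In the first we obtain the order of the error, and in the second almost sure convergence.

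### 3.1 Weakly singular kernels

Assume that there are $1<p<2$ and $C_0>0$ such that, for all $x,t$ and all $s>0$,

$$\mu\{|K(x,\cdot)|>s\}\le C_0s^{-p},\qquad \nu\{|K(\cdot,t)|>s\}\le C_0s^{-p}. \tag{17}$$

By Schur's test $|K|$ induces a bounded operator, so (H) holds. We say that the tails are *exact* if both measures in (17) are also at least $c_0s^{-p}$ for all $x,t$ and all $s\ge s_0$, where $c_0>0$. An example is $|x-t|^{-a}$ on the unit cube of $\mathbb R^d$, with $d/2<a<d$ and $p=d/a$.

**Theorem 10** *Assume (17). There are constants $\theta,C>0$, depending only on $p$ and $C_0$, such that*

$$\mathbb E\mathcal E\le C\,\frac{n\lambda\|f_0^\lambda\|^2+m\|r_0^\lambda\|^2}{(\lambda nm)^{p/2}} \tag{18}$$

*for all $g$ and all $\lambda,n,m$ with $\max\{n,m\}\le\theta(\lambda nm)^{p/2}$. If the tails are exact, the reverse inequality holds as well, with positive constants $\theta,C$ that depend also on $c_0$ and $s_0$.*

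**Proof** Recall that $\tau^2=\lambda nm$. By Proposition 1 and symmetry, it is enough to compare $\mathbb E\Delta(f)$ with $n\tau^{-p}\|f\|^2$ for every $f\in L^2(\mu)$. We write $\lesssim$ for inequality up to constants of the stated kind.

Split $K=K^\le+K^>$ according to whether $|K|\le\tau$, and split $A$ correspondingly. By (17), integrating in either variable,

$$\int(K^\le)^2\lesssim\tau^{2-p},\qquad \int|K^>|\lesssim\tau^{1-p}. \tag{19}$$

In particular $\|A^>\|\lesssim\tau^{1-p}$ by Schur's test. Let $\pi(t)=\nu\{|K(\cdot,t)|>\tau\}$, and take $\theta\le1$ so small that $n\pi\le\frac12$.

*Upper bound.* Let $S_i=\{t:|K(x_i,t)|>\tau\}$. In (5) choose $u_j=U(t_j)$, where

$$U=f\,(1-\pi)^{1-n}\prod_{i=1}^n(1-1_{S_i}).$$

Since $1\le(1-\pi)^{1-n}\le1+2n\pi\le2$, we have $\mathbb E\|u-f\|_m^2\lesssim n\tau^{-p}\|f\|^2$.

Given the $x_i$, the number $(Bu)_1$ is an average of $m$ independent terms. By (19) its conditional variance has mean $\lesssim\tau^{2-p}\|f\|^2/m=\lambda n\tau^{-p}\|f\|^2$. Its conditional mean is $(AU')(x_1)-(A^>U')(x_1)$, where $U'$ is $U$ without the factor $1-1_{S_1}$. The function $U'$ is independent of $x_1$, has expectation $f$, and satisfies $|U'|\le2|f|$. Thus $\|A^>U'\|^2\lesssim\tau^{2-2p}\|f\|^2$.

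The operator $A^\le1_{S_i}$ has squared Hilbert-Schmidt norm $\lesssim\tau^{2-p}\mu(S_i)\lesssim\tau^{2-2p}$. Hence $\|A1_{S_i}\|^2\lesssim\tau^{2-2p}$. Omitting the factor $1-1_{S_i}$ changes $U'$ by at most $2|f|1_{S_i}$. The Efron-Stein inequality gives

$$\mathbb E\|AU'-Af\|^2\lesssim\tau^{2-2p}\,n\int\pi f^2d\mu\lesssim\tau^{2-2p}\|f\|^2 .$$

Finally $\tau^{2-2p}=\lambda n\tau^{-p}\cdot m\tau^{-p}\le\lambda n\tau^{-p}$. Adding the terms gives $\mathbb E\Delta(f)\lesssim n\tau^{-p}\|f\|^2$.

*Lower bound.* Let $t_1',\dots,t_m'$ be an independent copy of the nodes $t_j$. Let $B'$ be the corresponding matrix, with the same $x_i$ and with columns $c_j'$. On $\mathbb R^n$ put

$$|z|^2=\langle(\lambda+BB^*+B'B'^*)^{-1}z,z\rangle_n .$$

By (5), $|Bf-Af|^2\le\Delta(f)$, and similarly for $B'$. Write $Bf-B'f=\sum_jz_j$, where $z_j=(f(t_j)c_j-f(t_j')c_j')/m$. Each $|z_j|$ is at most $(|f(t_j)|+|f(t_j')|)/\sqrt m$, and so is square integrable.

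Exchanging $t_j$ and $t_j'$ preserves the norm $|\cdot|$ and changes the sign of $z_j$ alone. The mixed terms therefore have mean zero, and

$$4\,\mathbb E\Delta(f)\ge\mathbb E|Bf-B'f|^2=m\,\mathbb E|z_1|^2 .$$

The Cauchy-Schwarz inequality against the $i$-th coordinate vector gives, for every $i$,

$$m|z_1|^2\ge\frac{\big(f(t_1)K(x_i,t_1)-f(t_1')K(x_i,t_1')\big)^2}{\tau^2+\sum_j\big(K(x_i,t_j)^2+K(x_i,t_j')^2\big)} . \tag{20}$$

Condition on a value of $t_1$ with $|f(t_1)|\ge\|f\|/2$. Such values carry at least three quarters of $\|f\|^2$. For small $\theta$ we have $\tau\ge s_0$. So, with probability at least $n\pi(t_1)/2\gtrsim n\tau^{-p}$, some index $i$ satisfies $|K(x_i,t_1)|>\tau$. Take the first such index, and condition also on $x_1,\dots,x_n$.

By (17) and (19), the other $2m-1$ squares in the denominator of (20) add up to more than $\tau^2/64$ with probability $\lesssim m\tau^{-p}$. For small $\theta$ this probability is at most $\frac14$. Also $|f(t_1')|>2\|f\|$ with probability at most $\frac14$. Outside these two events, the right side of (20) is at least $f(t_1)^2/12$. Hence $\mathbb E\Delta(f)\gtrsim n\tau^{-p}\|f\|^2$. ■

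#### 3.1.1 Abel's equation

Let $X=T=[0,1]$ with Lebesgue measure. Let $K(x,t)=(x-t)^{-a}$ for $t<x$ and $K=0$ otherwise, where $\frac12<a<1$. Then (17) holds with $p=1/a$.

First take $n=m$ and exact data $g=Af^\dagger$, with $f^\dagger=A^\dagger g$. We have $\lambda\|f_0^\lambda\|^2+\|r_0^\lambda\|^2\le\lambda\|f^\dagger\|^2$. So (18) gives

$$\mathbb E\|f_{\mathbf z}^\lambda-f_0^\lambda\|_m^2\le C\,n^{1-p}\lambda^{-p/2}\|f^\dagger\|^2$$

whenever $n^{1-p}\lambda^{-p/2}\le\theta$. The choice $\lambda=n^{-b}$ therefore recovers $f^\dagger$ in mean square at the nodes, for every $0<b<2(1-a)$.

Now fix $\lambda$, let $m\ge n$, and suppose that $m(nm)^{-p/2}\to\gamma\in[0,\infty]$. A finite positive $\gamma$ means that $m$ has order $n^{1/(2a-1)}$. The proof of Corollary 6 shows that $\beta\to1$. Moreover

$$\alpha(x)=\int_0^\infty e^{-s}\Big(\int e^{-sK(x,t)^2/\tau^2}dt\Big)^mds .$$

Since $\mu\{K(x,\cdot)>s\}=\min\{x,s^{-p}\}$, for $x>0$ we obtain

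$$\alpha(x)\longrightarrow\alpha_\gamma=\int_0^\infty\exp\Big(-s-\gamma\,\Gamma(1-\tfrac p2)\,(s/\lambda)^{p/2}\Big)ds,$$

where $\Gamma$ is Euler's function. For $\gamma<\infty$, Theorem 4 gives

$$\frac1m\sum_j\big|(f_{\mathbf z}^\lambda)_j-f_0^{\lambda/\alpha_\gamma}(t_j)\big|\longrightarrow0\quad\text{in mean}.$$

Thus for $\gamma=0$ the limit is the correct one. For $0<\gamma<\infty$ it is the Tikhonov solution with a strictly larger parameter. For $\gamma=\infty$ we have $\alpha_\gamma=0$, and the discrete solution tends to zero. Adding quadrature nodes too quickly therefore destroys the reconstruction.

### 3.2 A single sample of nodes

Let $X=T$ and $\nu=\mu$, and let $x_1,x_2,\dots$ be one sequence of independent nodes, used for both variables. Now $B$ is the $n\times n$ matrix with entries $K(x_i,x_j)/n$ off the diagonal and $k(x_i)/n$ on it. Here $k$ is any real measurable function, for instance $k=0$ or $k(x)=K(x,x)$.

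We use the strong law of Hoeffding (1961). It states that, for an integrable function of $r$ variables, the average over all $r$-tuples of distinct indices up to $n$ converges almost surely to the integral.

**Theorem 11** *Assume* (H) *and fix $\lambda>0$. For every $f\in L^2(\nu)$, almost surely $\Delta(f)\to0$. Consequently, for every $g\in L^2(\nu)$, almost surely $\mathcal E\to0$.*

**Proof** Take $\lambda=1$. The map $f\mapsto\Delta(f)^{1/2}$ is a seminorm, and $\Delta(f)\le\|f\|_n^2+\|Af\|_n^2$. By the strong law and density, we may assume that $|f|\le1_E$ with $E$ admissible.

Fix a decomposition (4). Put $R_{ij}=R(x_i,x_j)$ for $i\ne j$, and $R_{ii}=k(x_i)-K_0(x_i,x_i)$. Let $u_j=f(x_j)$ if $\max_{i\le n}|R_{ij}|\le\epsilon n$, and $u_j=0$ otherwise. For any $L\le\epsilon n$,

$$\|u-f\|_n^2\le\frac1n\sum_j1_{\{|R_{jj}|>L\}}+\frac1{\epsilon n^2}\sum_{i\ne j}1_E(x_j)|R_{ij}|\,1_{\{|R_{ij}|>L\}} .$$

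The kernel $R$ is integrable on $X\times E$. Letting $n\to\infty$ and then $L\to\infty$ shows that $\|u-f\|_n\to0$ almost surely. Since $K_0$ is bounded and of finite rank, its matrix $B_0$ satisfies $\|B_0u-A_0f\|_n\to0$ almost surely.

The diagonal of $B-B_0$ maps $u$ to a vector of norm at most $\epsilon$. The off-diagonal part maps $u$ to a vector of squared norm at most

$$\frac1{n^3}\sum_{i,j,l\text{ distinct}}1_E(x_j)1_E(x_l)|R_{ij}||R_{il}|+\frac\epsilon{n^2}\sum_{i\ne j}1_E(x_j)|R_{ij}| .$$

By Hoeffding's law this converges almost surely to a limit not exceeding $[R]_E^2+\epsilon[R]_E\le2\epsilon^2$. Also $\|(A-A_0)f\|\le\epsilon$. Thus $\limsup\|Bu-Af\|_n\le4\epsilon$ almost surely, and $\epsilon$ is arbitrary.

The same argument applies to $A^*$, and Proposition 1 gives the last claim. ■

#### 3.2.1 Symmetric kernel matrices

For a symmetric kernel, (H) says only that $A$ is a bounded integral operator. Theorem 11 then extends from Tikhonov regularization to other functions of $A$. The argument is the usual passage from convergence of graphs to convergence of resolvents (Reed and Simon, 1980, Section VIII.7).

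**Corollary 12** *Let $A$ be a bounded integral operator on $L^2(\nu)$ with a symmetric kernel, and let $g\in L^2(\nu)$. Let $\phi:\mathbb R\to\mathbb R$ be a bounded Borel function, continuous almost everywhere for the spectral measure of $A$ at $g$. Then, almost surely,*

$$\|\phi(B)g-\phi(A)g\|_n\longrightarrow0 .$$

**Proof** Let $z\notin\mathbb R$ and $f=(A-z)^{-1}g$. Theorem 11, applied to the real and imaginary parts of $f$, gives vectors $u$ with $\|u-f\|_n+\|Bu-Af\|_n\to0$. Hence

$$\|(B-z)^{-1}g-u\|_n\le\frac{\|Af-Bu\|_n+|z|\,\|f-u\|_n}{|\operatorname{Im}z|}\longrightarrow0 .$$

So the claim holds for $\phi(s)=(s-z)^{-1}$. It is preserved by linear combinations and uniform limits, and therefore holds for all continuous $\phi$ vanishing at infinity.

Take a continuous function $\phi_0$ with compact support that equals one on the spectrum of $A$. Then $\|g-\phi_0(B)g\|_n\to0$. Applying the previous case to $\phi\phi_0$ proves the claim for bounded continuous $\phi$.

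In general, for each $\epsilon>0$ there are bounded continuous functions $\phi_1,\phi_2$ with $|\phi-\phi_1|\le\phi_2$ and $\|\phi_2(A)g\|\le\epsilon$. The upper limit of $\|\phi(B)g-\phi(A)g\|_n$ is then at most $2\epsilon$. ■

The corollary applies, for example, to the spectral projection of any interval whose endpoints are not eigenvalues of $A$. It does not assert that the eigenvalues converge, and for $|x-t|^{-a}$ on $[0,1]$ with $\frac12<a<1$ the norm of $B$ is unbounded. It shows that the eigenvectors of $B$ with eigenvalues outside a fixed neighbourhood of the spectrum of $A$ carry a vanishing part of each fixed datum.

## Appendix A. Bi-integral operators

We prove the facts used at the start of Section 2. The first is a special case of the factorization theorems of Nikishin (1970) and Maurey (1974), and the minimax argument is the standard one in that theory.

**Lemma 13** *Assume* (H) *and let $\epsilon>0$.*

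1. *There is an admissible set $E$ with $\mu(E)\ge1-2\epsilon$.*
2. *For every admissible $E$ there is a decomposition (4).*
3. *For every $v\in L^2(\nu)$, we have $(A^*v)(t)=\int K(x,t)v(x)\,d\nu(x)$ almost everywhere.*

**Proof** Let $V=\{v\in L^2(\nu):v\ge0,\ \|v\|\le1\}$, and put $\Phi_v(t)=\int|K(x,t)|v(x)\,d\nu(x)$.

There is a number $L$ such that $\mu\{\Phi_v>L\}\le\epsilon$ for all $v\in V$. Otherwise we could pick $v_k\in V$ with $\mu\{\Phi_{v_k}>4^k\}>\epsilon$. For $v=\sum_{k\ge1}2^{-k}v_k$ we would then have $\mu\{\Phi_v=\infty\}\ge\epsilon$, contrary to (H).

Let $\Theta=\{\vartheta\in L^2(\mu):0\le\vartheta\le1,\ \int\vartheta\,d\mu\ge1-\epsilon\}$, and let $P_k$ be the operator with kernel $\min\{|K|,k\}$. For each $v\in V$, the indicator $\vartheta$ of $\{\Phi_v\le L\}$ belongs to $\Theta$ and satisfies $\langle P_k\vartheta,v\rangle\le L$.

The sets $V$ and $\Theta$ are convex and weakly compact. By the minimax theorem for bilinear forms, the set $\{\vartheta\in\Theta:\|P_k\vartheta\|\le L\}$ is nonempty. These sets are weakly compact and decrease with $k$, so they have a common point $\vartheta$. By monotone convergence, $E=\{\vartheta\ge\frac12\}$ satisfies $[K]_E\le2L$. Since $\vartheta\in\Theta$, we have $\mu(E)\ge1-2\epsilon$.

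For the second claim, dominated convergence gives $[K1_{\{|K|>k\}}]_E\to0$ as $k\to\infty$. A bounded kernel is a limit in $L^2(\nu\otimes\mu)$ of finite combinations of indicators of rectangles, and $[R]_E\le\|R\|_{L^2(\nu\otimes\mu)}$.

For the third, let $E$ be admissible and $|\phi|\le1_E$. The function $K(x,t)\phi(t)v(x)$ is integrable. By Fubini's theorem,

$$\langle\phi,A^*v\rangle=\int\phi(t)\int K(x,t)v(x)\,d\nu(x)\,d\mu(t).$$

The formula thus holds almost everywhere on $E$, and hence on $T$ by the first claim. ■
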